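# ON THE ATTRACTORS OF A CONSTRAINTS IDENTIFICATION-BASED QP-FREE ALGORITHM FOR INEQUALITY CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible QP-free algorithm of Zhou, He and Wang shifts all constraints of its working set inward by a common amount. We ask which KKT points attract it. Let $x^*$ have independent active gradients, $p\ge1$ positive multipliers, and a Lagrangian Hessian that is positive definite on the tangent space of all active constraints. Suppose that the Hessian estimates are bounded, uniformly positive definite and accurate after projection onto that space. Suppose also that the correction exponent $\eta$ is below $\eta_*=(1+\sqrt{13})/2$, or that some strongly active constraint is affine. Then $x^*$ attracts all but a fraction $O(\Delta^p)$ of the strictly feasible points within distance $\Delta$, even if it is not a local minimizer. We also show that $\eta_*$ is the exact threshold for Q-superlinear convergence at quasi-regular points under a Dennis–Moré condition, so the published rate theorem fails for $\eta>\eta_*$. Finally, we give a variant with unequal shifts and exact Hessians. Under compactness and linear independence, any of its limit points with the above definiteness property is reached superlinearly, without an error bound, and satisfies the second-order necessary condition on the whole critical cone.

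*Mathematics subject classification:* 90C30, 65K10.

*Key words:* QP-free method, Constraints identification, Saddle point, Superlinear convergence, Error bound.

## 1. Introduction

We study the limit points of feasible methods for

$$\min f(x)\quad\text{subject to}\quad c(x)\le0,\tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^m$ have locally Lipschitz second derivatives. Let $\mathcal F$ be the feasible set, $I_0(x)$ the active set and $L=f+\lambda^Tc$. For a KKT pair $(x^*,\lambda^*)$ put $J=I_0(x^*)$, $J^+=\{i\mid\lambda_i^*>0\}$, $W=\nabla^2_{xx}L(x^*,\lambda^*)$ and

$$\mathcal T=\{h\mid\nabla c_J(x^*)^Th=0\},\qquad \mathcal C=\{h\mid\nabla c_J(x^*)^Th\le0,\ \nabla c_{J^+}(x^*)^Th=0\}.$$

Two second-order conditions will be compared:

$$h^TWh>0\quad\forall h\in\mathcal T\setminus\{0\},\tag{1.2}$$

$$h^TWh\ge0\quad\forall h\in\mathcal C.\tag{1.3}$$

If the active gradients are linearly independent (LICQ), then (1.3) is necessary for a local minimum. If $J=J^+$, then (1.2) is sufficient. Otherwise a point satisfying (1.2) may be a saddle point, a nonisolated KKT point or an arbitrarily flat minimizer.

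Feasible QP-free methods go back to Panier, Tits and Herskovits [2]. Zhou, He and Wang [1] combined them with a version of the identification technique of Facchinei, Fischer and Kanzow [3] that uses the previous multiplier. Their first linear system shifts every working constraint by the same cubic residual $A_k$. Their second replaces this shift by $\|d\|^\eta$, where $2<\eta<3$. They state superlinear convergence at quasi-regular KKT points, which need not be minimizers. They also report that the method solves the test problem HS33, on which two earlier methods stop at a nonoptimal KKT point. This raises the question of which KKT points attract the method, and how the answer depends on the shifts.

Two lines of earlier work are relevant. The first concerns fast convergence to degenerate solutions. Identification in [3] rests on an error bound. Daryina, Izmailov and Solodov [4] separated the weak regularity needed by the Newton phase from the error bound needed for identification, but they assume both. Recent work still uses a Hölderian error bound [5] or one derived from second-order sufficiency [6].

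The second line concerns convergence to non-minimizers. Active set methods for quadratic programs can stop at so-called dead points [7], and barrier minimizers can converge to a point violating (1.3) [8]. Nouiehed, Lee and Razaviyayn [9] gave an example in which gradient projection reaches a saddle point with positive probability. Newton-type methods with second-order guarantees, such as [10], obtain semidefiniteness on $\mathcal T$ only. Stronger conditions have been reached by solving nonconvex subproblems [9] or by direct search along dense directions [11].

Our results are the following.

(a) Under the conditions on the matrices and on $\eta$ in Theorem 3.3, every KKT point with LICQ, (1.2) and $\lambda^*\ne0$ attracts a set of starting points of density one. If (1.3) fails, the fraction that escapes from a ball of radius $\Delta$ has exact order $\Delta^{|J^+|}$. Thus the behaviour found in [9] for one example, with positive probability, occurs here at every such point, with probability tending to one.

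(b) The use of the previous multiplier restricts the exponent. Under a Dennis–Moré condition, Q-superlinear convergence at quasi-regular points is guaranteed if and only if

$$\eta\le\eta_*:=\tfrac12(1+\sqrt{13})=2.3027\ldots$$

In particular, Theorem 4.14 of [1] fails for the value $\eta=2.5$ used there.

(c) Unequal shifts remove the attractors that violate (1.3). We give a strictly feasible variant with exact Hessians. Under compactness and LICQ, and from every starting point, condition (1.2) at a limit point implies exact identification, superlinear convergence and (1.3). We know of no earlier method that obtains these conclusions with neither an error bound nor isolatedness of the KKT point.

Section 2 recalls the algorithm, and Sections 3, 4 and 5 prove (a), (b) and (c). Section 6 contains examples, including HS33, and Section 7 concludes.

The norm is Euclidean, $e$ is a vector of ones and $E$ is the identity matrix. Multipliers indexed by a subset of the constraints are extended by zeros. We write $P$ for the orthogonal projector onto $\mathcal T$, and

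$$f^*=f(x^*),\quad \Lambda=e^T\lambda^*,\quad g(x)=-c(x)^T\lambda^*,\quad g_k=g(x^k),\quad r_k=\|x^k-x^*\|.$$

The letter $C$ and the symbol $O(\cdot)$ stand for constants independent of the iteration.

## 2. Algorithm

For an index set $S$ and a symmetric matrix $H$, let

$$\Phi(x,\lambda)=\begin{pmatrix}\nabla_xL(x,\lambda)\\ \min\{-c(x),\lambda\}\end{pmatrix},\qquad M_S(x,H)=\begin{pmatrix}H&\nabla c_S(x)\\ \nabla c_S(x)^T&0\end{pmatrix}.$$

The following is the algorithm of [1], with the second system written for the correction $w^k$. Functions without an argument are evaluated at $x^k$.

**Algorithm 2.1.**

(S.0) Choose $\sigma,\sigma_1,\alpha,\beta,\delta\in(0,1)$, $u\in(0,\frac12)$, $\eta\in(2,3)$ and $\varepsilon_0,\omega_0,\bar\rho>0$. Take $x^0=x^1$ with $c(x^1)<0$, and $\lambda^0=0$. Iteration $k\ge1$ uses a symmetric positive definite matrix $H_k$.

(S.1) (Working set) Let $\rho_{k-1}=\min\{\|\Phi(x^{k-1},\lambda^{k-1})\|^{1/2},\bar\rho\}$. Let $I_k$ be the first of the sets

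$$S_j=\{i\mid c_i>-\varepsilon_0\sigma^j\rho_{k-1}\},\qquad j=0,1,\dots,$$

that is empty or satisfies $\det(\nabla c_{S_j}^T\nabla c_{S_j})\ge\omega_0\sigma_1^j$. Put $M_k=M_{I_k}(x^k,H_k)$. If $I_k=\emptyset$, go to (S.3).

(S.2) (Fast direction) With $A_k=\|\nabla f+\nabla c_{I_k}\max\{\lambda^{k-1}_{I_k},0\}\|^3+\|c_{I_k}\|^3$, solve

$$M_k\binom{d^{k0}}{\lambda^{k0}}=\binom{-\nabla f}{-c_{I_k}-A_ke}.\tag{2.1}$$

Go to (S.3) unless

$$\nabla f^Td^{k0}\le-\delta(d^{k0})^TH_kd^{k0},\quad\|c_{I_k}\|\le\|d^{k0}\|^{1/2},\quad\lambda^{k0}\ge-\|d^{k0}\|^{1/2}e.\tag{2.2}$$

Set $(d^k,\lambda^k)=(d^{k0},\lambda^{k0})$ and solve

$$M_k\binom{w^k}{\cdot}=\binom{0}{-c_{I_k}(x^k+d^k)-\|d^k\|^\eta e}.\tag{2.3}$$

If $\|w^k\|>\|d^k\|$, reset $w^k=0$. Go to (S.4).

(S.3) (Safe direction) Solve $M_k(d^{k2},\lambda^{k2})=(-\nabla f,0)$ and put

$$\pi^k=\min\{-c_{I_k},\lambda^{k2}\},\quad D_k=(d^{k2})^TH_kd^{k2}+(\lambda^{k2})^T\pi^k,\quad B_k=\frac{\alpha D_k}{1+\|\lambda^{k2}\|_1}.$$

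Solve $M_k(d^{k3},\lambda^{k3})=(-\nabla f,\pi^k-B_ke)$. Set $(d^k,\lambda^k)=(d^{k3},\lambda^{k3})$ and $w^k=0$.

(S.4) (Arc search) Stop if $\Phi(x^k,\lambda^k)=0$. Otherwise let $t_k$ be the first $t\in\{1,\beta,\beta^2,\dots\}$ for which $x(t)=x^k+td^k+t^2w^k$ satisfies $c(x(t))<0$ and $f(x(t))\le f+ut\nabla f^Td^k$. Set $x^{k+1}=x(t_k)$.

Each product $\lambda_i^{k2}\pi_i^k$ is nonnegative, and the two systems in (S.3) give

$$\nabla f^Td^{k3}=-D_k+B_ke^T\lambda^{k2}\le-(1-\alpha)D_k.\tag{2.4}$$

The following assumptions are made in [1]. We use each of them only where it is named.

**Assumption A1.** The set $\{x\in\mathcal F\mid f(x)\le f(x^1)\}$ is compact.

**Assumption A2.** LICQ holds on $\mathcal F$.

**Assumption A3.** $C_1E\preceq H_k\preceq C_2E$ for all $k$, where $C_1>0$.

**Assumption A4.** The pair $(x^*,\lambda^*)$ is quasi-regular, that is, $M_S(x^*,W)$ is nonsingular whenever $J^+\subseteq S\subseteq J$.

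**Lemma 2.1.** *Let A3 hold, let LICQ hold at $x^*\in\mathcal F$, and put $J=I_0(x^*)$. There is $\bar\varepsilon>0$ such that the following hold whenever $r_k$ is small and $\|c_J(x^k)\|<\bar\varepsilon\rho_{k-1}$.*

*(i) $I_k\supseteq J$ and $\|M_k^{-1}\|\le C$. If $\rho_{k-1}$ is small, then $I_k=J$.*

*(ii) If $x^*$ is a KKT point, then $d^{kj}=O(r_k)$ and $\lambda^{kj}-\lambda^*=O(r_k)$ for $j=2,3$.*

*Proof.* Choose $\gamma>0$ such that, near $x^*$, $c_i\le-\gamma$ for $i\notin J$ and $\det(\nabla c_J^T\nabla c_J)\ge\gamma$. Fix $j$ with $\varepsilon_0\sigma^j\bar\rho\le\gamma$ and $\omega_0\sigma_1^j\le\gamma$, and put $\bar\varepsilon=\varepsilon_0\sigma^j$. Then $S_j=J$ passes the test in (S.1). The sets are nested, so $I_k\supseteq J$, and $I_k$ is empty or has Gram determinant at least $\omega_0\sigma_1^j$. Together with A3 this bounds $M_k^{-1}$. If $\varepsilon_0\rho_{k-1}\le\gamma$, then $S_0=J$.

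For (ii), note that $M_k(d^{k2},\lambda^{k2}-\lambda^*_{I_k})=(-\nabla_xL(x^k,\lambda^*),0)=O(r_k)$. Since $\min\{-c(x^*),\lambda^*\}=0$, the quantities $\pi^k$, $D_k$ and $B_k$ are $O(r_k)$. The case $j=3$ follows. □

We shall also use two immediate estimates near a KKT point:

$$f(x)-f^*=g(x)+\tfrac12(x-x^*)^TW(x-x^*)+O(\|x-x^*\|^3),\tag{2.5}$$

$$A_{k+1}\le C(r_{k+1}+\|\lambda^k-\lambda^*\|)^3\quad\text{if }I_{k+1}=J.\tag{2.6}$$

## 3. Attraction

In Sections 3 and 4 we assume $J\ne\emptyset$. Put $N=\nabla c_J(x^*)$ and $M_*=M_J(x^*,W)$. This matrix is nonsingular under LICQ and (1.2), and also under A4.

The mechanism is as follows. A common shift gives all active constraints nearly the same slack. The first-order term $g$ in (2.5) then hides any curvature in the weakly active directions.

**Lemma 3.1.** *Let A3 hold, let $M_*$ be nonsingular, and let $\theta>0$ be small enough. Drop the index $k$ and write $d=d^{k0}$. Suppose that $I_k=J$ and*

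$$r\le\theta,\quad\|P(H-W)d\|\le\theta\|d\|,\quad A\le\theta r,\quad\Lambda A\le\theta(g+r^2),\tag{3.1}$$

$$\|c_J\|\le\theta\sqrt g\quad\text{or}\quad\|(H-W)d\|\le\theta\|d\|.\tag{3.2}$$

*Then (2.2) holds, the correction is kept, $t=t_k\in\{1,\beta\}$, $I_{k+1}=J$ and $r/2\le\|d\|\le2r$. With constants independent of $\theta$,*

$$\|x^{k+1}-x^*-(1-t)(x^k-x^*)\|\le C(\|P(H-W)d\|+A+r^2)\le C\theta r,\tag{3.3}$$

$$\|\lambda^k-\lambda^*\|\le C(\|(H-W)d\|+A+r^2),\tag{3.4}$$

$$c_J(x(t))=(1-t)c_J-a(t)e+O(rA+r^3),\qquad a(t):=t(1-t)A+t^2\|d\|^\eta.\tag{3.5}$$

*The remainder in (3.5) vanishes in affine components. If $t=\beta$, its entries have modulus at most $a(t)/2$. If $c_J$ is affine or $A\le\theta r^{\eta-1}$, then $t=1$ and the same bound holds.*

*Proof.* *The direction.* Let $z=x+d-x^*$ and $\ell=\lambda^{k0}-\lambda_J^*$. By (2.1), $d$ and $\ell$ are $O(r)$, and

$$Wz+N\ell=-(H-W)d+O(r^2),\qquad N^Tz=-Ae+O(r^2).$$

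Inverting $M_*$ bounds $\|\ell\|$ by the right side of (3.4). The vector $(E-P)(H-W)d$ lies in the range of $N$ and can be absorbed into $N\ell$. Hence

$$\|z\|\le C(\|P(H-W)d\|+A+r^2)\le C\theta r,$$

and $r/2\le\|d\|\le2r$.

*The test.* By (2.1),

$$\nabla f^Td=-d^THd-g+\Lambda A+\ell^T(c_J+Ae).$$

In the first case of (3.2), $r\|c_J\|\le\theta(g+r^2)$, and we also have $\|(E-P)d\|\le C(\|c_J\|+A+r^2)$. In the second case, $\ell=O(\theta r)$. In either case

$$\nabla f^Td=-g-d^THd+O(\theta)(g+r^2),\qquad d^TWd=d^THd+O(\theta)(g+r^2).\tag{3.6}$$

Since $d^THd\ge C_1r^2/4$ and $\delta<1$, the first inequality in (2.2) holds. The other two hold because $c_J$ and $\ell$ are $O(r)$ and $\lambda^*\ge0$.

*Feasibility.* Let $q_i=\frac12d^T\nabla^2c_i(x)d$ for $i\in J$. Then $c_J(x+d)=-Ae+q+O(r^3)$. By (2.3), $w=O(A+r^2)$, so the correction is kept, and

$$\nabla c_J^Tw=Ae-q-\|d\|^\eta e+O(r^3).$$

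For all $t\in[0,1]$,

$$c_J(x(t))=c_J+t\nabla c_J^Td+t^2\nabla c_J^Tw+t^2q+O(r\|w\|+r^3).$$

This is (3.5), and the calculation is exact in affine components.

For $t=\beta$ we have $rA+r^3\le C\theta^{3-\eta}a(t)$. The same is true for $t=1$ if $A\le\theta r^{\eta-1}$. Constraints outside $J$ stay negative. Thus $x(\beta)$ is strictly feasible, and so is $x(1)$ in the stated cases.

*Descent.* The identity $x(t)-x^*=(1-t)(x-x^*)+tz+t^2w$ gives (3.3). From (2.5), (3.5) and (3.6),

$$f(x(t))-f(x)=-t\left[g+(1-\tfrac t2)d^THd\right]+O(\theta^{\eta-2})(g+r^2).$$

Since $1-t/2\ge\frac12>u$, comparison with (3.6) shows that the descent test holds for both $t=1$ and $t=\beta$.

*The next working set.* As $\nabla_xL(x^k,\lambda^k)=-Hd$, we have $C_1r/2\le\|\Phi(x^k,\lambda^k)\|\le Cr$. So the algorithm does not stop. Since $c_J(x^{k+1})=O(r)$, Lemma 2.1 gives $I_{k+1}=J$. □

The first iteration needs separate treatment, because $\lambda^0=0$.

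**Lemma 3.2.** *Let A3 hold, let LICQ hold at $x^*$, and let $\lambda^*\ne0$ and $\theta>0$. If $K\ge1$ is large, $r_1$ is small and $g_1\ge Kr_1^2$, then $r_2\le Cr_1$, and for $k=2$*

$$I_k=J,\qquad\|c_J(x^k)\|\le\theta\sqrt{g_k},\qquad A_k\le C_3g_k^{3/\eta},\tag{3.7}$$

*where $C_3$ does not depend on $\theta$ or $K$.*

*Proof.* Since $\nabla f(x^*)\ne0$, both $\rho_0$ and $A_1$ lie between positive constants. By Lemma 2.1, $I_1\supseteq J$ and $d^{10}$ is bounded. Therefore

$$\nabla f^Td^{10}=-(\lambda^*_J)^T\nabla c_J^Td^{10}+O(r_1)=\Lambda A_1+O(r_1)>0,$$

and the safe direction is used. By Lemma 2.1, $d^1$ and $\lambda^1-\lambda^*$ are $O(r_1)$.

For $i\in J^+$ we have $\pi_i^1=-c_i$ and $\lambda_i^{12}\ge\lambda_i^*/2$. Hence $D_1\ge g_1/2$ and $B_1\ge g_1/C$. For large $K$ and $i\in J$,

$$c_i(x^1+d^1)\le-B_1+Cr_1^2\le-B_1/2.$$

By (2.4) the descent test also holds at $t=1$. Thus $t_1=1$, $r_2\le Cr_1$ and $g_2\ge Kr_1^2/C$.

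The components of $\Phi$ indexed by $J^+$ give $\rho_1^2\ge g_1/C\ge Kr_1^2/C$, while $\rho_1^2\le Cr_1$. Since $\|c_J(x^2)\|\le Cr_1$, the first two claims in (3.7) hold for large $K$. Finally, (2.6) gives $A_2\le Cr_1^3\le Cg_2^{3/2}\le Cg_2^{3/\eta}$. □

**Theorem 3.3.** *Let $x^*$ be a KKT point with LICQ, (1.2) and $\lambda^*\ne0$. Assume that $\eta<\eta_*$, or that $c_i$ is affine for some $i\in J^+$. Given $C_1,C_2$, there are $\theta,K,\Delta_0>0$ with the following property. Suppose that A3 holds, that*

$$\|P(H_k-W)d^{k0}\|\le\theta\|d^{k0}\|\quad\text{whenever }k\ge2\text{ and }I_k=J,\tag{3.8}$$

*and that the strictly feasible starting point satisfies*

$$\|x^1-x^*\|\le\Delta_0,\qquad f(x^1)-f^*\ge K\|x^1-x^*\|^2.\tag{3.9}$$

*Then $I_k=J$ for all $k\ge2$, and $(x^k,\lambda^k)\to(x^*,\lambda^*)$.*

*If also $\|P(H_k-W)d^{k0}\|=o(\|d^{k0}\|)$, then $r_{k+2}=o(r_k)$. In that case $r_{k+1}=o(r_k)$ when $\eta<\eta_*$ or $c_J$ is affine.*

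*Proof.* Fix $\theta$ so small that Lemma 3.1 applies and the last bound in (3.3) is at most $\frac12\min\{\beta,1-\beta\}r$. Then choose $K$ large and $\Delta_0$ small. By (2.5) and Lemma 3.2, (3.7) holds for $k=2$.

Suppose that (3.7) holds at $k$ and that $r_k\le r_2$. Since $g_k\le Cr_k$ and $3/\eta>1$, conditions (3.1) and (3.2) hold. Lemma 3.1 gives $I_{k+1}=J$ and $r_{k+1}\le(1-\beta/2)r_k$.

The inequality $\eta<\eta_*$ is equivalent to $3/\eta>\eta-1$. When it holds, $A_k\le\theta r_k^{\eta-1}$, so $t_k=1$.

We claim that

$$g_{k+1}\ge(1-t_k)g_k+r_k^\eta/C.\tag{3.10}$$

If $t_k=\beta$ or $\eta<\eta_*$, this follows from the remainder bound for (3.5). Otherwise $t_k=1$ and some $c_i$ with $i\in J^+$ is affine. Then feasibility gives $g_{k+1}\ge-\lambda_i^*c_i(x^{k+1})=\lambda_i^*\|d^k\|^\eta$.

By (2.6), (3.4) and (3.10),

$$A_{k+1}\le Cr_k^3\le Cg_{k+1}^{3/\eta}.$$

These constants do not depend on $C_3$, so we may take $C_3$ larger than them from the outset.

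If $t_k=1$, then (3.5) and (3.10) give

$$\|c_J(x^{k+1})\|\le Cr_k^2\le Cg_{k+1}^{2/\eta}\le\theta\sqrt{g_{k+1}}.$$

If $t_k=\beta$, they give

$$\|c_J(x^{k+1})\|\le(1-\beta)\theta\sqrt{g_k}+C(A_k+r_k^\eta)\le\theta\sqrt{(1-\beta)g_{k+1}}+Cg_{k+1}\le\theta\sqrt{g_{k+1}}.$$

Hence (3.7) holds for all $k\ge2$. Therefore $r_k\to0$, and $\lambda^k\to\lambda^*$ by (3.4).

If $t_k=\beta$, then $r_{k+1}\ge(1-\beta)r_k/2$. So $A_{k+1}=O(r_{k+1}^3)$ and $t_{k+1}=1$. Thus at least every second step is a unit step, and every step is one if $\eta<\eta_*$ or $c_J$ is affine. Since $A_k=o(r_k)$, the rate statements follow from (3.3). □

**Remarks.** Condition (3.8) is vacuous if $|J|=n$. In general it holds for all $H_k$ close to $W+\kappa NN^T$, which is positive definite for large $\kappa$ by (1.2). The condition $\lambda^*\ne0$ cannot be omitted, as $\min\{-x^2\mid 0\le x\le1\}$ shows at the origin.

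**Corollary 3.4.** *In the setting of Theorem 3.3, let A3 and (3.8) hold along every run, and put $p=|J^+|$. Among the strictly feasible points within a small distance $\Delta$ of $x^*$, those whose runs do not converge to $x^*$ lie in a set of relative volume $O(\Delta^p)$. If (1.3) fails, they contain a set of relative volume at least $\Delta^p/C$.*

*Proof.* Use local coordinates $\xi=(c_J(x),Z^T(x-x^*))$, where the columns of $Z$ form a basis of $\mathcal T$. Write $\xi=(\xi',\xi'')$ with $\xi'=c_{J^+}(x)$. The feasible part of the ball has volume of order $\Delta^n$. By (2.5), a feasible point violating (3.9) has $\|\xi'\|=O(\Delta^2)$. Such points fill a volume $O(\Delta^{n+p})$.

In these coordinates (2.5) reads

$$f-f^*=-(\lambda^*_{J^+})^T\xi'+Q(\xi)+O(\|\xi\|^3),$$

with $Q$ a quadratic form. Suppose (1.3) fails. Then there is a nonempty open set $U$ of short vectors $\xi''$, with negative entries in the positions $J\setminus J^+$, on which $Q(0,\xi'')\le-\kappa<0$.

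The points with $\xi''\in\Delta U$ and $-\kappa\Delta^2/(2\Lambda)<\xi_i'<0$ are strictly feasible, lie in the ball and have $f<f^*$. Their volume has order $\Delta^{n+p}$. A descent method started at one of them cannot converge to $x^*$. □

## 4. Rate of Convergence

We now show that $\eta_*$ is intrinsic to the algorithm. We use the Dennis–Moré condition

$$\|(H_k-W)d^{k0}\|=o(\|d^{k0}\|).\tag{4.1}$$

Assumption A5 of [1] states this for $d^k$, and the proof of Lemma 4.8 there applies it to $d^{k0}$. The counterexample below satisfies both versions.

**Theorem 4.1.** *Let an infinite run of Algorithm 2.1 satisfy $(x^k,\lambda^k)\to(x^*,\lambda^*)$, A3, A4 and (4.1). If $\eta\le\eta_*$ or $c_J$ is affine, then $r_{k+1}=o(r_k)$.*

*Proof.* Near $(x^*,\lambda^*)$, the map $\Phi$ agrees at each point with one of finitely many smooth maps that vanish at $(x^*,\lambda^*)$. Their Jacobians there are nonsingular by A4. Hence, as in [3], $r_k\le C\rho_k^2$.

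In every branch $H_kd^k=-\nabla_xL(x^k,\lambda^k)$, so $\|x^{k+1}-x^k\|\le2\|d^k\|\le C\rho_k^2$. Thus $\|c_J(x^{k+1})\|\le C\rho_k^2$, and Lemma 2.1 gives $I_k=J$ for large $k$.

Next we show that $\lambda^k-\lambda^*=O(r_k)$. For safe steps this is Lemma 2.1. For fast steps, the first block of (2.1) shows that it suffices to prove $d^k=O(r_k)$. This is clear if $A_k\le\|c_J\|$. Otherwise $g_k\le\Lambda A_k$, and (2.2) gives

$$\delta C_1\|d^k\|^2\le-\nabla f^Td^k=-\nabla_xL(x^k,\lambda^*)^Td^k+g_k-\Lambda A_k\le Cr_k\|d^k\|.$$

Suppose the conclusion fails. Then $r_{k-1}=O(r_k)$ on a subsequence, and there $A_k=O(r_k^3)$ by (2.6). Put $\nu=1$ if $c_J$ is affine and $\nu=\eta-1$ otherwise, so that $1\le\nu\le3/\eta$. Fix a small $\theta$. For all large $k$ in the subsequence,

$$A_k\le\theta r_k^\nu,\qquad\Lambda A_k\le\theta(g_k+r_k^2).\tag{4.2}$$

Whenever (4.2) holds at a large $k$, Lemma 3.1 applies with the second case of (3.2). It gives $t_k=1$ and $-c_i(x^{k+1})\ge r_k^\eta/C$ for $i\in J$. Together with (2.6), (3.3) and (3.4), this yields

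$$r_{k+1}\ge r_k^\eta/C,\qquad g_{k+1}\ge\Lambda r_k^\eta/C,\qquad A_{k+1}\le C\theta^3r_k^3\le C\theta^3r_{k+1}^{3/\eta}.$$

So (4.2) holds at $k+1$, and therefore at all later iterations. Then $A_k=o(r_k)$, and (3.3) gives $r_{k+1}=o(r_k)$. This is a contradiction. □

**Theorem 4.2.** *Let $\eta_*<\eta<3$. Apply Algorithm 2.1 with $H_k=2+1/k$ to*

$$\min\,-x\quad\text{subject to}\quad x+x^2\le0.\tag{4.3}$$

*For no starting point and no choice of the other parameters does $x^k$ converge Q-superlinearly to the solution $x^*=0$.*

Problem (4.3) is convex, and its only KKT pair is $(0,1)$. Assumptions A1–A4 and strict complementarity hold, and $H_k\to W=2$. All hypotheses of [1, Theorem 4.14] are therefore met.

*Proof.* Suppose that $r_k=-x^k\to0$ and $r_{k+1}=o(r_k)$. Drop the index $k$, and put $s=-c(x)=r-r^2$ and $c'=1-2r$. Then

$$x^{k+1}-x^k=(1+o(1))r.\tag{4.4}$$

For small $r$ and any $\lambda$ we have $\|\Phi(x,\lambda)\|\ge s$. Indeed, either $\lambda\ge s$, or $|{-1}+c'\lambda|\ge\frac12$. By Lemma 2.1, $I_k=\{1\}$ for large $k$.

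The safe direction equals $(1-\alpha/2+o(1))r$, which is incompatible with (4.4). So (2.2) eventually holds, which forces $d>0$. The systems (2.1) and (2.3) give

$$d=\frac{s-A}{c'},\qquad w=\frac{A-d^2-d^\eta}{c'},\qquad\lambda^k=\frac{1-Hd}{c'}=1+O(r).$$

Both $d$ and $d+w$ are at most $s/c'$. Hence $x(t)-x\le ts/c'$, and (4.4) forces $t_k=1$.

If the correction were discarded, (4.4) would give $d=(1+o(1))r$. Then $A$ and the computed $w$ would be $o(r)$, so it would not be discarded. Hence $|w|\le d$ and $r/3\le d\le2r$.

Now

$$0>c(x^{k+1})=-d^\eta+w(2d+w)$$

implies $w<d^{\eta-1}$, while $A\ge0$ implies $w\ge-Cr^2$. Therefore

$$|w^k|+A_k=O(r_k^{\eta-1}),\qquad r_{k+1}=O(r_k^\eta).\tag{4.5}$$

On the other hand,

$$\nabla_xL(x^{k+1},\lambda^k)=-Hd+2(d+w)\lambda^k=-d/k+O(r_k^{\eta-1}).$$

Since $r_k$ decreases faster than every power of $1/k$, and $\lambda^k>0$, we get $A_{k+1}\ge r_k^3/(Ck^3)$. But (4.5) gives $A_{k+1}=O(r_k^{\eta(\eta-1)})$. Thus

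$$r_k^{\eta(\eta-1)-3}\ge\frac1{Ck^3}.$$

The exponent is positive, so this contradicts superlinear convergence. □

## 5. Unequal Shifts

To expose curvature in the weakly active directions, the squares of the corresponding slacks must dominate the strongly active slacks. Fix

$$2<2\tau<\eta<3\tag{5.1}$$

and a sequence $\{v^j\}$ dense in $[0,1]^m$. For an index set $S$ and a pair $(z,\mu)\in R^n\times R^S$, define

$$R=\|\nabla f(z)+\nabla c_S(z)\mu\|+\|c_S(z)\|+\|\min\{\mu,0\}\|.$$

Given $v\in[0,1]^m$, put, for $i\in S$,

$$b_i=\begin{cases}R^\eta,&\mu_i>\sqrt R,\\ R^\eta+v_iR^\tau,&\text{otherwise.}\end{cases}$$

With $M=M_S(z,\nabla_{xx}^2L(z,\mu))$, one step consists of

$$M\binom d{\mu^+}=\binom{-\nabla f(z)}{-c_S(z)-b},\qquad M\binom w\cdot=\binom0{-c_S(z+d)-b},\qquad z^+=z+d+w.\tag{5.2}$$

We globalize this step with the watchdog idea of [12]. Dense directions were used for second-order conditions in [11]. Here they enter through the right-hand side and require no additional evaluations.

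**Algorithm 5.1.** Take $x^1$ with $c(x^1)<0$. For $k=1,2,\dots$:

(T.1) Stop if $\nabla f(x^k)=0$. Otherwise perform (S.1), (S.3) and the search in (S.4), with $\rho_{k-1}=\bar\rho$ and $H_k=E$. This gives a multiplier $\lambda^k$ and a new point $y$, called the record.

(T.2) For $q=0,\dots,m$, let $S$ index the $q$ largest values $c_i(x^k)$, and run the following chain. Start at $(z^0,\mu^0)=(x^k,\lambda_S^k)$, and write $R_j$ for the residual at $(z^j,\mu^j)$. Generate $(z^{j+1},\mu^{j+1})$ by (5.2) with $v=v^j$, for as long as $M$ is nonsingular and

$$\begin{gathered}c(z^{j+1})<0,\qquad c_i(z^{j+1})\le-R_j^{1/4}\quad(i\notin S),\qquad R_{j+1}\le R_j/2,\\ \|z^{j+1}-z^j\|\le R_j^{1/2},\qquad f(z^{j+1})\le f(y)+R_j^{1/2}.\end{gathered}\tag{5.3}$$

An accepted point with $f(z^{j+1})<f(y)$ replaces $y$. Stop the algorithm if some $R_j=0$.

(T.3) Set $x^{k+1}=y$.

The search in (T.1) is finite, because $c(x^k)<0$ and $\nabla f(x^k)\ne0$ imply $D_k>0$. The algorithm can stop only at a strictly feasible zero of $\nabla f$. A run that does not stop either enters an infinite chain or has infinitely many outer iterations. Its *limit points* are the accumulation points of $\{z^j\}$ in the first case and of $\{x^k\}$ in the second.

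Under LICQ and (1.2), there is a unique vector $h(v)$, linear in $v$, such that

$$PWh(v)=0,\qquad\nabla c_i(x^*)^Th(v)=\begin{cases}0,&i\in J^+,\\-v_i,&i\in J\setminus J^+.\end{cases}$$

**Lemma 5.1.** *Let LICQ and (1.2) hold at the KKT point $x^*$, and let $S=J$, possibly empty. Near $(x^*,\lambda_J^*)$, the residual $R$ is bounded above and below by multiples of the distance to this pair, and $M$ is nonsingular. Uniformly in $v$,*

$$\|(z^+,\mu^+)-(x^*,\lambda_J^*)\|=O(R^\tau),\qquad c_J(z^+)=-b+O(R^3),\tag{5.4}$$

$$f(z^+)-f^*=\Lambda R^\eta+\tfrac12R^{2\tau}h(v)^TWh(v)+O(R^3).\tag{5.5}$$

*Proof.* The map $F=(\nabla f+\nabla c_J\mu,\ c_J)$ has Jacobian $M$, which equals the nonsingular matrix $M_*$ at $(x^*,\lambda_J^*)$. This proves the first assertions. It also shows that $\mu_i>\sqrt R$ exactly when $i\in J^+$.

The first system in (5.2) is Newton's step for $F=(0,-b)$, and $b=O(R^\tau)$. Hence

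$$(z+d,\mu^+)-(x^*,\lambda_J^*)=M_*^{-1}(0,-b)+O(R^2).$$

Since $d=O(R)$, we have $c_J(z+d)+b=O(R^2)$. Therefore $w=O(R^2)$ and $c_J(z^+)+b=O(R^3)$. This proves (5.4) and gives

$$z^+-x^*=R^\tau h(v)+O(R^2),\qquad g(z^+)=\Lambda R^\eta+O(R^3).$$

Substituting these into (2.5) gives (5.5). □

**Lemma 5.2.** *Let A1 and A2 hold. If there are infinitely many outer iterations, then every accumulation point of $\{x^k\}$ is a KKT point at which (1.2) fails.*

*Proof.* Let $x^k\to x^*$ on a subsequence. By Lemma 2.1(i), we may assume that on this subsequence $I_k$ is constant and contains $J=I_0(x^*)$, and that all quantities in (S.3) converge.

Suppose that $\lim D_k>0$. Then $\lim B_k>0$, and

$$c_i(x^k+td^k)\le(1-t)c_i(x^k)-tB_k+Ct^2,\qquad i\in I_k.$$

The other constraints are inactive at $x^*$. With (2.4), this bounds $t_k$ away from zero. So $f$ decreases by a fixed amount infinitely often, contrary to A1.

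Hence $D_k\to0$, so $d^{k2}\to0$ and $\lambda_i^{k2}\pi_i^k\to0$ for each $i$. By the definition of $\pi^k$, this gives $\pi^k\to0$. Thus $x^*$ is a KKT point, and $\lambda^k\to\lambda^*$ on the subsequence.

Suppose now that (1.2) holds. Since $f(x^k)$ decreases to $f^*$, every record satisfies $f(y)\ge f^*$. For large $k$ in the subsequence, $J$ is one of the sets in (T.2), and its chain starts arbitrarily close to $(x^*,\lambda_J^*)$.

By Lemma 5.1, this chain remains close to that pair and passes (5.3) at every step. In particular, strict feasibility follows from $b_i\ge R_j^\eta$ and $\eta<3$. The last test follows from $f(z^{j+1})\le f^*+CR_j\le f(y)+CR_j$. So outer iteration $k+1$ is never reached, which is a contradiction. □

**Theorem 5.3.** *Let A1, A2 and (5.1) hold, and consider any run of Algorithm 5.1 that does not stop. Every limit point $x^*$ is a KKT point. If (1.2) holds at $x^*$, then:*

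*(i) the run ends in an infinite chain with $S=I_0(x^*)$;*

*(ii) $(z^j,\mu^j)$ converges to $(x^*,\lambda^*_J)$ with Q-order at least $\tau$, and each step solves two linear systems with a common matrix;*

*(iii) $x^*$ satisfies (1.3), and it is a strict local minimizer if A4 also holds.*

*Proof.* By Lemma 5.2 we need only consider an infinite chain. By (5.3), it converges to a feasible point $x^*$, with $\|z^j-x^*\|=O(R_j^{1/2})$ and $c_S(x^*)=0$. For $i\notin S$ and large $j$,

$$c_i(x^*)\le-R_j^{1/4}+O(R_j^{1/2})<0.$$

Thus $S=I_0(x^*)$. By LICQ and $R_j\to0$, the vectors $\mu^j$ converge to a nonnegative multiplier. So $x^*$ is a KKT point and (i) holds. Statement (ii) follows from Lemma 5.1.

For $j\ge i\ge1$, the last test in (5.3) gives $f(z^{j+1})\le f(z^i)+R_j^{1/2}$. Hence $f(z^i)\ge f^*$ for all $i\ge1$. Dividing (5.5) by $R_j^{2\tau}$ and using (5.1), we obtain

$$\liminf_{j\to\infty}h(v^j)^TWh(v^j)\ge0.$$

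Every point of $[0,1]^m$ is a cluster point of $\{v^j\}$, so $h(v)^TWh(v)\ge0$ on the whole cube.

After positive scaling, any $h\in\mathcal C$ has the form $h(v)+h'$ with $h'\in\mathcal T$. Since $PWh(v)=0$,

$$h^TWh=h(v)^TWh(v)+h'^TWh'\ge0.$$

This is (1.3).

Finally, suppose that $h\in\mathcal C\setminus\{0\}$ and $h^TWh=0$. Then $h$ minimizes this quadratic form on $\mathcal C$. So $Wh$ lies in the range of $\nabla c_{S'}(x^*)$, where $S'=\{i\in J\mid\nabla c_i(x^*)^Th=0\}\supseteq J^+$. Hence $M_{S'}(x^*,W)$ is singular. Under A4 the form is therefore positive on $\mathcal C\setminus\{0\}$, which is the classical sufficient condition for a strict local minimum. □

**Remarks.** The inequality $2\tau<\eta$ cannot be reversed. Lemma 5.1 holds for all $\tau\in(1,2)$. If $\eta<2\tau$ and $\lambda^*\ne0$, then (5.5) gives $f(z^+)>f^*$ for every $v$. A chain with $S=J$ that starts near $(x^*,\lambda_J^*)$ while $f(y)\ge f^*$ then converges to $x^*$, whether or not (1.3) holds.

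Theorem 5.3 is asymptotic and gives no bound on the work done before the final chain. This is consistent with the co-NP-hardness of testing (1.3) [13]. Unlike Algorithm 2.1, the variant uses second derivatives, tries up to $m+1$ working sets per outer iteration, and may increase $f$ within a chain.

## 6. Examples

**Example 6.1.** Minimize $x_1+\varphi(x_2)$ on $[0,1]^2$, where $\varphi$ is smooth and $\varphi'(0)=0$. At the origin the active multipliers are $1$ and $0$, and $\mathcal T=\{0\}$. Take any $\eta\in(2,3)$ and any matrices satisfying A3. Then Algorithm 2.1 converges Q-superlinearly to the origin from all but a fraction $O(\Delta)$ of the strictly feasible points within distance $\Delta$. Three choices of $\varphi$ show the range of this statement.

- For $\varphi=0$, the origin is a nonisolated solution.
- For $\varphi(t)=\exp(-1/t^2)$, it is the unique solution. No Hölderian error bound holds, since the KKT residual at $(0,t)$ is smaller than every power of $t$.
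- For $\varphi(t)=-t^2$, it is a saddle point. Gradient projection never decreases $x_2$, so it avoids the origin from every strictly feasible start.

**Example 6.2.** Problem HS33 of [14] minimizes $(x_1-1)(x_1-2)(x_1-3)+x_3$ subject to

$$x_1^2+x_2^2\le x_3^2,\qquad\|x\|^2\ge4,\qquad x\ge0,\qquad x_3\le5.$$

At $x^*=(0,0,2)$ the active constraint functions are $4-\|x\|^2$, $-x_1$ and $-x_2$. Their multipliers are $\frac14$, $11$ and $0$. Here $\mathcal T=\{0\}$, and the critical direction $h=(0,1,0)$ has $h^TWh=-\frac12$. So $x^*$ is quasi-regular but is not a local minimizer.

The strongly active constraint $-x_1$ is affine. Corollary 3.4 therefore applies to every $\eta\in(2,3)$ and all matrices satisfying A3. The fraction of nearby starting points from which Algorithm 2.1 avoids $x^*$ has order $\Delta^2$. The success reported in [1] is thus not a general property of the method. By Theorem 5.3, $x^*$ is never a limit point of Algorithm 5.1.

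## 7. Conclusions

Under the conditions of Theorem 3.3, the common shift in the algorithm of [1] makes an error bound unnecessary for most nearby starting points. It also turns saddle points satisfying (1.2) into attractors of density one. Computing the first shift from the previous multiplier limits the guarantee of Q-superlinear convergence to $\eta\le(1+\sqrt{13})/2$. With unequal shifts, exact Hessians and a watchdog, superlinear convergence under (1.2) is retained, and such limits satisfy the full second-order necessary condition.

We have not determined whether Theorem 3.3 holds when $\eta\ge\eta_*$ and all strongly active constraints are nonlinear. A quasi-Newton version of Theorem 5.3 also remains open.
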